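# Sharp Asymptotics for the Price of Anarchy of Security Investments with Strong Protection

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent who buys protection against worms and viruses also protects other agents, and is not paid for doing so. Lelarge and Bolot expressed the resulting price of anarchy, for identical risk-neutral agents on Erdős–Rényi graphs, through a fixed point equation. We determine how large it can be on an arbitrary network.

As in their analysis, investment decisions do not depend on an agent's position in the graph. We take protection to be strong, meaning that a protected agent is never infected. Agents may be risk averse, and may differ either in their protection costs or in their valuations of the risk. Fix the contagion probability $q$ and let the probability $p$ of a direct loss tend to $0$. We obtain three results. First, the worst price of anarchy over all graphs is asymptotic to $\frac12\sqrt{\log(1-q)/(p\log p)}$ if $q<1$, and to $1/\sqrt{8p}$ if $q=1$. Second, over Erdős–Rényi networks it is asymptotic to $\frac13(2/p)^{1/3}$, and for $q<1$ no locally tree-like network exceeds this by more than a factor $(1-q)^{-1/3}+o(1)$. Third, for $q<1$ it is $O(p^{-1/3})$ on all graphs with a fixed bound on the degrees.

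**Keywords:** Security, Game Theory, Epidemics, Price of Anarchy, Percolation.

## 1 Introduction

The risk that a computer is hit by a worm depends on the protection bought by many other users. Since users ignore the benefit they bring to others, a network of selfish agents is under-protected. We ask how much can be lost in this way, and on which networks.

Lelarge and Bolot [16] introduced a model of this situation and analyzed it by a Local Mean Field (LMF) method. For strong protection, Erdős–Rényi graphs and identical risk-neutral agents, their Proposition 2 gives the price of anarchy at an interior equilibrium as
$$\sup_\gamma \frac{c}{\gamma c+h(\gamma)\ell}.$$
Here $c$ is the cost of protection, $\ell$ is the loss, and $h(\gamma)$ solves a fixed point equation. They deduce that the equilibrium is inefficient, but do not bound the inefficiency. The only general upper bound we know in this model is the trivial one, $1/p$. We replace it by an asymptotically exact bound, with no assumption on the graph.

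Later work established inefficiency for heterogeneous losses [15], described equilibria when agents know their degrees [14], and compared selfish and optimal investments on more general networks [1]. La [13] bounds the price of anarchy of a related population game in terms of the average degree and the largest risk exposure. For homogeneous mixing, vaccine externalities are known to peak at intermediate transmissibility [10].

Tight worst-case orders are known for the inoculation game of Aspnes, Chang and Yampolskiy. They are $\Theta(n)$ on $n$ vertices [4], and $\Theta(\sqrt{n\Delta})$ for maximum degree $\Delta$ [8] (this upper bound was stated in [5]). That game has one source of infection, certain contagion, and players and a planner who see the graph, so its bounds neither imply nor follow from ours.

Our proofs borrow from percolation theory. Direct losses play the role of the ghost field in the differential inequalities of Aizenman and Barsky [2]. The bound for trees adapts the relative entropy method of Dewan and Muirhead [6, 7]; see also Hutchcroft [12]. On general graphs we compare pivotal vertices with pivotal edges, in the spirit of Aizenman and Grimmett [3], and control the edges by a weighted form of the Cauchy–Schwarz argument of O'Donnell and Servedio [17]. Such comparisons normally lose a factor exponential in the degree. The new step is to use the comparison only for vertices that closely follow another cut vertex, and to bound the effect of all other vertices deterministically. This removes the degree and keeps the exact constant.

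Section 2 sets up the game and reduces its price of anarchy to an epidemic quantity. Section 3 treats the LMF model. Section 4 contains the main result, on arbitrary graphs, and the result for bounded degrees. Section 5 discusses the assumptions. All proofs are in the Appendix.

## 2 A model for epidemic risks and selfish protection

### 2.1 Economic model

An agent has wealth $w_0$, a concave and strictly increasing utility $U$, a potential loss $\ell>0$ and a protection cost $c>0$. The monetary equivalent $V(y)$ of a loss probability $y$ is defined by
$$U(w_0-V(y))=yU(w_0-\ell)+(1-y)U(w_0).$$
It is the expected loss plus the risk premium, so a risk-neutral agent has $V(y)=y\ell$. Since $U^{-1}$ is convex, $V$ is increasing and concave, with $V(0)=0$. Hence $V(ry)\ge rV(y)$ for $r\in[0,1]$.

The types $(c,V)$ are private, i.i.d. and independent of the network, with $c$ and $\ell$ integrable. We call the population *admissible* if at least one of $c$ and $V$ is the same for all agents. The other may have any distribution.

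### 2.2 Epidemic model

An unprotected agent suffers a direct loss with probability $p\in(0,1)$. An infected agent infects each unprotected neighbor with probability $q\in(0,1]$. These events are independent, and every infection originates in a direct loss. Unless stated otherwise, protected agents are never infected. In the notation of [16], $p^+=p$, $q^+=q$ and $p^-=q^-=0$.

A *network* is either a finite undirected graph, possibly random, seen from a uniform vertex, or a random locally finite tree seen from its root. Let $\rho(\gamma)$ be the probability that this vertex is infected, when it is unprotected and every other vertex is protected independently with probability $\gamma$. This is $p^{N,\gamma}$ in [16]. It is continuous, non-increasing and at least $p$.

The LMF model is the case of a Galton–Watson tree, which is the local limit of sparse random graphs with a given degree distribution [11]. The ball of radius $R$ determines $\rho$ up to an error $(1-p)^R$, so $\rho$ converges under local convergence.

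On a graph with $n$ vertices, the expected number of infected agents is $H(\gamma)=n(1-\gamma)\rho(\gamma)$. Delete the protected vertices, declare each remaining edge open independently with probability $q$, and call the open components *clusters*. Then
$$H(\gamma)=\mathbb E\sum_{\text{clusters }C}|C|\big(1-(1-p)^{|C|}\big).\tag{1}$$
Indeed, a backward search from a vertex tests each edge in at most one direction. So the set of vertices that can infect it has the law of its cluster.

### 2.3 Equilibria and the price of anarchy

A *policy* $D$ assigns to each type a probability of investing. Its social cost is
$$\mathrm{Cost}(D)=\mathbb E\big[Dc+(1-D)V(\rho(\mathbb ED))\big].$$
It is an *equilibrium* if $D=1$ when $c<V(\rho(\mathbb ED))$ and $D=0$ when $c>V(\rho(\mathbb ED))$. An equilibrium exists because $\rho$ is continuous. The price of anarchy $P_a$ is the cost of the worst equilibrium divided by $\inf_D\mathrm{Cost}(D)$. For identical risk-neutral agents on Erdős–Rényi networks, this is the quantity computed in [16].

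**Proposition 1.**

*(i) Consider either the class of all locally finite rooted trees, or a class of finite graphs closed under vertex deletion. Suppose that, for some $\alpha>0$, every member satisfies*
$$\gamma+(1-\gamma)\frac{\rho(\gamma)}{\rho(0)}\ge\alpha\qquad\text{for all }\gamma\in[0,1].\tag{2}$$
*Then $P_a\le1/\alpha$ for every deterministic or random network in the class and every admissible population.*

*(ii) On any network, for identical risk-neutral agents with $c=\rho(0)\ell$, the left side of (2) is at least $1/P_a$ for every $\gamma$.*

The proof is in Appendix A.1. On a finite graph, the left side of (2) equals $\gamma+H(\gamma)/H(0)$. We therefore need to know how much of an epidemic can be prevented by protecting a small random set of agents.

## 3 The price of anarchy in the Local Mean Field model

### 3.1 A bound for all trees

The first bound needs no independence between degrees and no moment condition.

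**Proposition 2.** *Let $q<1$ and $b=(1-q)p$. For every random locally finite rooted tree and every admissible population,*
$$P_a\le1+\frac{1}{3(b/2)^{1/3}-\sqrt{2b}}.$$

We prove this in Appendix A.2.

### 3.2 Erdős–Rényi graphs and tightness

The next result, proved in Appendix A.3, shows that neither the exponent nor the constant can be improved in general.

**Proposition 3.** *Fix $q$ and let $p\to0$.*

*(i) For $q\in(0,1]$, the supremum of $P_a$ in the LMF model of $G(n,\lambda/n)$, over all $\lambda>0$ and all admissible populations, is asymptotic to $\frac13(2/p)^{1/3}$.*

*(ii) For $1/q\in\{2,3,\dots\}$, the supremum over all random locally finite rooted trees and all admissible populations is asymptotic to $\frac13\big(2/((1-q)p)\big)^{1/3}$. It is attained asymptotically by LMF models with two possible degrees.*

In the extremal examples the reproduction number is $1+\varepsilon$, with $\varepsilon$ of order $p^{1/3}$. Nobody invests at equilibrium, although protecting a fraction $2\varepsilon$ of the agents would prevent almost all losses.

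## 4 The price of anarchy on general networks

### 4.1 Arbitrary graphs

Our main result shows that the LMF model does not describe the worst networks, and identifies the true worst case.

**Proposition 4.** *Let $\bar P(p,q)$ be the supremum of $P_a$ over all finite graphs and all admissible populations. For fixed $q$, as $p\to0$,*
$$\bar P(p,q)\sim\begin{cases}\dfrac12\sqrt{\dfrac{\log(1-q)}{p\log p}}&\text{if }0<q<1,\\[3mm]\dfrac1{\sqrt{8p}}&\text{if }q=1.\end{cases}$$
*Identical risk-neutral agents suffice for the lower bound.*

The proof occupies Appendices A.4 and A.5. For $q=1$, long cycles are asymptotically extremal. For $q<1$ we use chains of cliques in which consecutive cliques share one vertex. Each clique has about $\log p/(2\log(1-q))$ vertices. The epidemic then almost never stops by itself, but a single protected shared vertex blocks a chain.

### 4.2 Graphs of bounded degree

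For $q<1$ these examples have unbounded degrees, and this is necessary. With a degree bound, the mean field exponent holds on every graph, even when protection against contagion is imperfect.

**Proposition 5.** *Fix $q<1$ and $\Delta$, and let $p\to0$.*

*(i) The supremum of $P_a$ over graphs of maximum degree at most $\Delta$ and admissible populations is $O(p^{-1/3})$. It is $\Theta(p^{-1/3})$ if $q(\Delta-1)>1$.*

*(ii) Suppose instead that protected agents suffer no direct loss, but are infected by each infected neighbor with a fixed probability $q^-<q$. Count this residual loss in their costs and best responses. For identical risk-neutral agents, $P_a=O(p^{-1/3})$ still holds uniformly over the same graphs.*

The proof is in Appendix A.6.

## 5 Discussion

For fixed $q<1$, neither high degrees alone nor short cycles alone raise the price of anarchy above order $p^{-1/3}$, by Propositions 2 and 5. Together they raise it to order $(p\log(1/p))^{-1/2}$. An analysis confined to locally tree-like graphs can therefore understate the worst market failure by a polynomial factor.

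Each of our three main assumptions is needed, since without it the trivial order $1/p$ is reached.

- *Admissibility.* On a large complete graph, let all agents be risk neutral with $c=\ell$, and let a very rare type carry almost all of $\mathbb E\ell$. It is an equilibrium for nobody to invest. Protecting all other types reduces the risk of the rare type to nearly $p$.
- *Policies that ignore positions.* On a large star with identical risk-neutral agents and $c=\ell$, nobody invests. A planner allowed to protect the center gains a factor of at least $q/p-o(1)$.
- *Protection against contagion.* Take $q^-=q$ in Proposition 5(ii), which is the weak protection of [16]. With $c=p\ell$, it is an equilibrium for nobody to invest, while universal protection costs $p\ell$. The ratio $\rho(0)/p$ has order $1/p$ on supercritical random regular graphs.

We have not determined the exact constant for bounded degrees, or for trees when $1/q$ is not an integer.

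## Appendix

### A.1 Proof of Proposition 1

(i) On graphs, (2) reads $H(\gamma)\ge(\alpha-\gamma)H(0)$, and this is preserved by averaging. Apply it to the graph left after deleting each vertex with probability $\gamma_0<1$, and average. On trees, do the same with $(1-\gamma)\rho(\gamma)\ge(\alpha-\gamma)\rho(0)$, deleting only non-root vertices and keeping the component of the root. In both cases, and also for random networks, we obtain
$$a:=\gamma+(1-\gamma)r\ge\alpha,\qquad\text{where }r=\frac{\rho(\gamma_0+(1-\gamma_0)\gamma)}{\rho(\gamma_0)}\le1.$$

Let $D_0$ be an equilibrium, $\gamma_0=\mathbb ED_0$ and $V_0=V(\rho(\gamma_0))$. Then $\mathrm{Cost}(D_0)=\mathbb E\min(c,V_0)$. A policy $D$ with $\mathbb ED\le\gamma_0$ costs at least this much, because $\rho$ is non-increasing. Otherwise write $\mathbb ED=\gamma_0+(1-\gamma_0)\gamma$. By concavity of $V$,
$$\mathrm{Cost}(D)\ge\mathbb EX,\qquad\text{where }X=Dc+(1-D)rV_0.$$

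By admissibility, there is a constant $k$ lying between $c$ and $V_0$ for every type. If $c\le V_0$, then
$$X\ge c-(1-D)(1-r)c\ge ac+(1-r)k(D-1).$$
If $V_0\le c$, then
$$X\ge rV_0+D(1-r)k\ge aV_0+(1-r)k(D-\gamma).$$
The first inequality applies whenever $D_0>0$, and the second whenever $D_0<1$. Weighting them by $D_0$ and $1-D_0$ gives
$$X\ge a\min(c,V_0)+(1-r)k\big(D-D_0-\gamma(1-D_0)\big).$$
The last term has mean zero, so $\mathrm{Cost}(D)\ge\alpha\,\mathrm{Cost}(D_0)$.

(ii) The policy $D=0$ is an equilibrium of cost $c$. The policy $D=\gamma$ costs $c$ times the left side of (2). ∎

### A.2 Proof of Proposition 2

Fix a rooted tree and $\gamma<1$, and put $x=1-\gamma$. Mark each vertex as a *seed* independently with probability $p$. The direct losses are the unprotected seeds.

Explore the tree as follows. Discover the root and inspect its mark. While no seed has been found, choose by a fixed rule an untried child of a discovered vertex. The trial succeeds if the child is unprotected and its edge is open. In that case, discover the child and inspect its mark. Stop when a seed is found or no child remains.

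Each trial succeeds with conditional probability $qx$ and finds a seed with conditional probability $qxp$. So the number $T$ of trials is almost surely finite, the root is infected exactly when a seed is found, and $qxp\,\mathbb E_\gamma T\le\rho(\gamma)$.

Write $\mathrm{kl}(s,s')$ for the relative entropy of Bernoulli laws. Consider the record of trial outcomes and inspected marks. By Wald's identity, the relative entropy of its law under $\gamma$ with respect to its law under $0$ is $\mathbb E_\gamma T\cdot\mathrm{kl}(qx,q)$. Passing to a function of the record cannot increase relative entropy, so
$$\mathrm{kl}(\rho(\gamma),\rho(0))\le\frac{\rho(\gamma)}{qxp}\,\mathrm{kl}(qx,q).$$

For $s\in[qx,q]$ we have $\partial_s^2\,\mathrm{kl}(s,q)=1/(s(1-s))\le1/(qx(1-q))$. Hence $\mathrm{kl}(qx,q)\le q\gamma^2/(2x(1-q))$. Also $\mathrm{kl}(s,s')\ge s\log(s/s')+s'-s$. Put $z=\rho(0)/\rho(\gamma)\ge1$, $t=\gamma/x$ and $y=t/\sqrt b$. Then
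$$z-1-\log z\le y^2/2.$$

The left side increases in $z$. At $z=1+y+y^2/2$ it is at least $y^2/2$, because this value is at most $e^y$. Therefore $z\le1+y+y^2/2\le(y+\sqrt2)^2/2$, and
$$t+\frac1z\ge t+\frac{2b}{(t+\sqrt{2b})^2}\ge\min_{s>0}\Big(s+\frac{2b}{s^2}\Big)-\sqrt{2b}=3(b/2)^{1/3}-\sqrt{2b}>0.$$
The reciprocal of the left side of (2) is
$$\frac{1+t}{t+1/z}\le1+\frac1{t+1/z}.$$
The case $\gamma=1$ is trivial, and Proposition 1(i) completes the proof. ∎

### A.3 Proof of Proposition 3

The upper bound in (ii) follows from Proposition 2. For Poisson trees, $\rho$ depends on $(\lambda,q)$ only through $\lambda q$. We may therefore let $q\to0$ in Proposition 2 with $\lambda q$ fixed, which gives the upper bound in (i).

For the lower bounds, consider an LMF model with degree law $P$. Let $g$ be its generating function and $\lambda$ its mean. Non-root vertices have $\xi$ children, where $\mathbb P(\xi=d-1)=dP(d)/\lambda$. Let $g_*$ be the generating function of $\xi$. The probability $z(\gamma)>0$ that an unprotected non-root vertex is infected from its own subtree satisfies
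$$z=1-(1-p)g_*\big(1-q(1-\gamma)z\big),\qquad\rho(\gamma)=1-(1-p)g\big(1-q(1-\gamma)z\big).$$

Fix $\sigma>0$ and put $\varepsilon=(\sigma^2p/2)^{1/3}$. Suppose that $P$ depends on $p$ in such a way that $\lambda$ is bounded away from $0$, $g''(1)$ is bounded, and
$$q\,\mathbb E\xi=1+\varepsilon,\qquad\sigma_p^2:=q^2\,\mathbb E\,\xi(\xi-1)\to\sigma^2.$$
At $\gamma=0$ we have $z\ge(1+\varepsilon)z-\sigma_p^2z^2/2$, so $z(0)\ge2\varepsilon/\sigma_p^2$. At $\gamma=2\varepsilon$ we have $z\le p+(1-\varepsilon)z$, so $z(2\varepsilon)\le p/\varepsilon$. It follows that
$$\rho(0)\ge(1-o(1))\frac{2q\lambda\varepsilon}{\sigma^2},\qquad\rho(2\varepsilon)\le(1+o(1))\frac{q\lambda p}{\varepsilon}.$$
Proposition 1(ii) now gives
$$\frac1{P_a}\le2\varepsilon+(1+o(1))\frac{\sigma^2p}{2\varepsilon^2}=(3+o(1))\Big(\frac{\sigma^2p}2\Big)^{1/3}.\tag{3}$$

For (i), take $P$ Poisson with $\lambda q=1+\varepsilon$, so that $\sigma^2=1$. For (ii), take $\xi\in\{1/q,\,1/q+1\}$ with the required mean and $P(d)\propto\mathbb P(\xi=d-1)/d$, so that $\sigma^2=1-q$. ∎

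### A.4 Proof of Proposition 4: upper bound

Write $C(v)$ for the cluster of $v$, and $C_u(v)$ for its cluster after deleting a vertex $u\ne v$. Fix an integer $m\ge1$. A *pair* is an ordered pair $(v,u)$ with $u\in C(v)\setminus\{v\}$. It is *light* if some $w\in C_u(v)\setminus\{v\}$ satisfies
$$u\notin C_w(v)\qquad\text{and}\qquad|C_u(v)|-|C_w(v)|<m.$$
Lemma 1 bounds the effect of light pairs, using the randomness of the edges. Lemma 2 bounds all remaining effects, cluster by cluster.

#### Light pairs

For $\theta>0$, put $M_\theta=\mathbb E\sum_v(1-e^{-\theta|C(v)|})$.

**Lemma 1.** *For bond percolation with parameter $q\in(0,1)$ on a finite graph, and for $0<\theta\le1$,*
$$\mathbb E\sum_{(v,u)\text{ light}}\big(e^{-\theta|C_u(v)|}-e^{-\theta|C(v)|}\big)\le\frac{A_m}{\sqrt\theta}\,M_\theta,\qquad A_m=\frac{2}{\sqrt{q(1-q)^m}}.$$
*If all degrees are at most $m$, the same bound holds for the sum over all pairs.*

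*Proof.* Mark each vertex as a seed independently with probability $\vartheta=1-e^{-\theta}\ge\theta/2$. Fix $v$, and let $I$ be the event that $C(v)$ contains a seed. The contribution of $v$ to the left side is
$$\Lambda=\sum_{u\ne v}\mathbb P\big((v,u)\text{ is light},\ C_u(v)\text{ has no seed},\ I\big).$$
It suffices to prove $\Lambda\le A_m\theta^{-1/2}\,\mathbb P(I)$. Put $W_j=(1-q)^{-\min(j,m)}$.

*Step 1: closing the edges at $u$.* Fix $u$. Let $J_u$ be the number of edges of the graph between $u$ and $C_u(v)$. Let $O_u$ be the set of vertices of $C_u(v)$ joined to $u$ by an open edge. Let $E_u$ be the event that $C_u(v)$ has no seed, and that $u$ is joined to a seed, possibly itself, by an open path avoiding $C_u(v)$. The $u$-th event in $\Lambda$ is $E_u\cap\{(v,u)\text{ is light}\}$.

Condition on the $\sigma$-field $\mathcal F$ generated by the seeds and by all edges other than these $J_u$. It determines $C_u(v)$ and $E_u$, and the $J_u$ edges remain independent with parameter $q$.

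For $w\in C_u(v)\setminus\{v\}$, let $S_w$ be the set of vertices of $C_u(v)$ that cannot be reached from $v$ by an open path avoiding $u$ and $w$. These sets are $\mathcal F$-measurable. Any two are nested or disjoint. Indeed, suppose a vertex lies in $S_w\cap S_{w'}$, and $w$ precedes $w'$ on a simple open path in $C_u(v)$ from $v$ to that vertex. Then $w'\in S_w$, and so $S_{w'}\subset S_w$.

If $(v,u)$ is light with witness $w$, then $S_w=C_u(v)\setminus C_w(v)$ has fewer than $m$ elements, and $\emptyset\ne O_u\subset S_w$. Let $S$ range over the maximal members of $\{S_w:|S_w|<m\}$, which are disjoint. Let $J_S\le m$ count the edges from $u$ to $S$. Then
$$\mathbb P(\text{light}\mid\mathcal F)\le\mathbb P(O_u=\emptyset\mid\mathcal F)\sum_S\big((1-q)^{-J_S}-1\big)\le\mathbb P(O_u=\emptyset\mid\mathcal F)\;q\sum_{j=1}^{J_u}W_j.$$
The last step uses the identity $(1-q)^{-k}-1=q\sum_{j\le k}W_j$ for $k\le m$, the bound $\sum_SJ_S\le J_u$, and the monotonicity of $W_j$. If all degrees are at most $m$, the right side equals $\mathbb P(O_u\ne\emptyset\mid\mathcal F)$, so it covers all pairs. In either case,
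$$\Lambda\le q\sum_{u\ne v}\mathbb E\Big[\mathbf 1(E_u,\,O_u=\emptyset)\sum_{j=1}^{J_u}W_j\Big].\tag{4}$$

*Step 2: a weighted exploration.* Discover $v$ and inspect its mark. While no seed has been found, query by a fixed rule an unqueried edge from a discovered vertex to an undiscovered one, called its *target*. If the edge is open, discover the target and inspect its mark. Stop when a seed is found or no such edge remains.

Let $e_1,\dots,e_T$ be the queried edges, and let $\omega_t$ be the indicator that $e_t$ is open. Set $w_t=W_j$ if $e_t$ is the $j$-th query with its target. This weight is known before the query.

On $E_u\cap\{O_u=\emptyset\}$, the cluster $C(v)=C_u(v)$ has no seed and is explored completely. All $J_u$ edges are then queried with target $u$. Each is closed and pivotal for $I$, meaning that changing its state changes whether $I$ occurs. So (4) gives
$$\Lambda\le q\,\mathbb E\sum_{t\le T}w_t\mathbf 1(e_t\text{ is closed and pivotal}).$$
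Given the past, $\omega_t$ is independent of the other unrevealed variables. Since $I$ is increasing,
$$\mathbb E[\mathbf 1_I(\omega_t-q)\mid\text{past}]=q\,\mathbb P(e_t\text{ is closed and pivotal}\mid\text{past}).$$
Hence $\Lambda\le\mathbb E[\mathbf 1_IZ]$, where $Z=\sum_{t\le T}w_t(\omega_t-q)$.

*Step 3: the variance of $Z$.* The summands of $Z$ are martingale differences. A target is queried a $j$-th time only after $j-1$ failures, and there are at most $T$ targets. Therefore
$$\mathbb EZ^2=q(1-q)\,\mathbb E\sum_{t\le T}w_t^2\le q\,\mathbb ET\sum_{j\ge1}(1-q)^jW_j^2\le2(1-q)^{-m}\,\mathbb ET.$$
Each query finds a seed with conditional probability $q\vartheta$, so $\mathbb ET\le\mathbb P(I)/(q\vartheta)$. By Cauchy–Schwarz,
$$\Lambda\le\big(\mathbb P(I)\,\mathbb EZ^2\big)^{1/2}\le A_m\theta^{-1/2}\,\mathbb P(I).\qquad∎$$

#### Deleting a vertex from a cluster

For $0<\eta\le1$, define
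$$\Phi_\eta(a)=\int_0^a\!\!\int_0^ae^{-\eta|y-z|}\,dy\,dz=\frac{2(\eta a-1+e^{-\eta a})}{\eta^2},$$
$$f_\eta(a)=\frac{\Phi_\eta(a)}a=\frac2{\eta^2}\int_0^\eta(1-e^{-\theta a})\,d\theta.\tag{5}$$
We omit $\eta$ when it is fixed. The function $\Phi$ is convex, and $f$ is increasing and concave. The derivative $\Phi'(a)=2(1-e^{-\eta a})/\eta$ is concave and vanishes at $0$, so $a\Phi'(a)\le2\Phi(a)$.

The next lemma says that, apart from light pairs and an error term, a cluster breaks no faster than an interval cut at rate $1/m$ per unit length. It is reminiscent of the fact that the path maximizes the sum of distances among trees of a given size [9].

**Lemma 2.** *Let $C$ be a connected graph on $N$ vertices, with all edges open. Let $\partial_u=\Phi(N)-\sum_B\Phi(|B|)$, where $B$ ranges over the components of $C-u$. Then*
$$\sum_{u\in C}\partial_u\le-\frac1m\frac{\partial\Phi_\eta(N)}{\partial\eta}+2\sum_{(v,u)\text{ light}}\big(f(N)-f(|C_u(v)|)\big)+\Big(4m+\frac{10}{\sqrt\eta}\Big)\Phi(N).$$

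*Proof.* A *branch at $u$* is a component of $C-u$ with fewer than $N/2$ vertices. A branch determines $u$, which is its only outside neighbor.

Any two branches are nested or disjoint. To see this, let $B,\tilde B$ be branches at $u\ne\tilde u$. If $\tilde u\in B$ and $u\in\tilde B$, the connected set $C\setminus B$ lies in $\tilde B$, which the sizes forbid. So we may assume $u\notin\tilde B$. Then $\tilde B$ is connected in $C-u$, and it lies inside $B$ or is disjoint from it. In particular there are at most $2N$ branches.

Put $\chi(a)=\Phi(N)-\Phi(N-a)-\Phi(a)$. At most one component of $C-u$ is not a branch. The function $a\mapsto\Phi(N)-\Phi(N-a)$ is concave and vanishes at $0$, so it is subadditive. Hence $\partial_u\le\Phi'(N)+\sum_{B\text{ branch at }u}\chi(|B|)$, and
$$\sum_u\partial_u\le2\Phi(N)+\sum_{\text{branches }B}\chi(|B|).\tag{6}$$
For each branch $B$, let $B'$ be a largest branch strictly inside $B$, or $\emptyset$ if there is none. Call $B$ *heavy* if $|B|-|B'|\ge m$.

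*Branches that are not heavy.* For $a\le N/2$, concavity of $f$ gives
$$\chi(a)=a\big(f(N)-f(a)\big)+(N-a)\big(f(N)-f(N-a)\big)\le2a\big(f(N)-f(a)\big).$$
Let $B$ be a non-heavy branch at $u$, and let $v\in B'$, where $B'$ is a branch at $w$. Since $B$ is connected, $w\in B$. We have $C_u(v)=B$ and $C_w(v)=B'$, so $(v,u)$ is light. Different choices of $(B,v)$ give different pairs. Since $|B|<|B'|+m$, the non-heavy branches contribute at most
$$2\sum_{(v,u)\text{ light}}\big(f(N)-f(|C_u(v)|)\big)+2N\cdot2mf(N).\tag{7}$$
The last term equals $4m\Phi(N)$.

*Heavy branches.* For $0<a<N/2$, let $\nu(a)$ count the heavy branches of size at least $a$. The branches of size at least $a$ form a forest under inclusion. Suppose it is nonempty and has $k$ minimal members. These are disjoint, so $k\le N/\max(1,a)\le N/\sqrt a$. Fewer than $2k$ members have no child or several children.

If a member $B$ has exactly one child, that child is $B'$. The corresponding sets $B\setminus B'$ are disjoint from each other and from the minimal members. If $k\ge2$, their total size is therefore at most $N-2a$. If $k=1$, all members are nested, and the total is at most $N/2-a\le N-2a$. Thus
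$$\nu(a)\le\frac{N-2a}m+\frac{2N}{\sqrt a}.$$

On $[0,N/2]$ we have $0\le\chi'(a)=\Phi'(N-a)-\Phi'(a)\le e^{-\eta a}\Phi'(N)$. Integrating by parts and using $\chi(a)=\chi(N-a)$, we get
$$\sum_{B\text{ heavy}}\chi(|B|)=\int_0^{N/2}\chi'(a)\nu(a)\,da\le\frac1m\int_0^N\chi(a)\,da+2N\Phi'(N)\sqrt{\frac\pi\eta}.\tag{8}$$
The last term is at most $8\Phi(N)/\sqrt\eta$. Finally, $\chi(a)=2\int_0^a\int_a^Ne^{-\eta(z-y)}\,dz\,dy$, so
$$\int_0^N\chi(a)\,da=\int_0^N\!\!\int_0^N|y-z|e^{-\eta|y-z|}\,dy\,dz=-\frac{\partial\Phi_\eta(N)}{\partial\eta}.$$
Combining (6), (7) and (8) proves the lemma. ∎

#### A differential inequality

Fix a finite graph. Keep each vertex independently with probability $e^{-\tau}=1-\gamma$, and let $M_\theta(\tau)$ be the average of $M_\theta$ over the remaining graph. Put
$$F(\tau,\eta)=\mathbb E\sum_{\text{clusters }C}\Phi_\eta(|C|)=\frac2{\eta^2}\int_0^\eta M_\theta(\tau)\,d\theta.$$
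The function $\theta\mapsto M_\theta(\tau)$ is increasing and concave and vanishes at $0$, so $F\ge M_\eta(\tau)/\eta$.

As $\tau$ grows, each remaining vertex is deleted at rate one. Hence $-\partial F/\partial\tau=\mathbb E\sum_C\sum_{u\in C}\partial_u$. Apply Lemma 2 to each cluster with its open edges. For $q<1$, use (5) and apply Lemma 1 to the remaining graph. The light pairs then contribute at most
$$\frac4{\eta^2}\int_0^\eta\frac{A_m}{\sqrt\theta}M_\theta(\tau)\,d\theta\le\frac{8A_m}{\eta^{3/2}}M_\eta(\tau)\le\frac{8A_m}{\sqrt\eta}F.$$
For $q=1$ we take $m=1$. There are then no light pairs, and we set $A_m=0$. In both cases,
$$\frac{\partial F}{\partial\tau}-\frac1m\frac{\partial F}{\partial\eta}\ge-K(\eta)F,\qquad K(\eta)=4m+\frac{10+8A_m}{\sqrt\eta}.$$
Integrate along the line $t\mapsto(t,\eta_0+(\tau-t)/m)$, $0\le t\le\tau$. Whenever $\eta_0>0$ and $\eta_0+\tau/m\le1$, we obtain
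$$F(\tau,\eta_0)\ge e^{-\tau K(\eta_0)}\,F(0,\eta_0+\tau/m).\tag{9}$$

#### Conclusion

We first compare $F$ with $H$. Since $f_\eta(N)\le\min(N,2/\eta)$,
$$1-(1-p)^N\ge\frac{pN}{1+pN}\ge\frac{pf_\eta(N)}{1+2p/\eta}.$$
Since $1-e^{-y}\le2y/(2+y)$ for $y\ge0$,
$$f_\eta(N)\ge\frac{2N}{2+\eta N}\ge\frac{2\min(1,pN)}{\eta+2p}\ge\frac{2(1-(1-p)^N)}{\eta+2p}.$$
By (1), these inequalities give
$$H(\gamma)\ge\frac{pF(\tau,\eta)}{1+2p/\eta},\qquad F(0,\eta)\ge\frac{2H(0)}{\eta+2p}.\tag{10}$$

Fix $\delta\in(0,1/2)$ and put $\eta_0=p^{(1+\delta)/2}$. For $q<1$, take
$$m=\Big\lfloor\Big(\frac12-\delta\Big)\frac{\log p}{\log(1-q)}\Big\rfloor.$$
For every fixed $q\in(0,1]$ we then have $A_m=O(p^{-1/4+\delta/2})$, and so $K(\eta_0)=O(p^{-1/2+\delta/4})$.

Suppose $\gamma\le3\sqrt{mp}$. Then $\tau=(1+o(1))\gamma$, $\tau K(\eta_0)=O(\sqrt m\,p^{\delta/4})\to0$, and $p/\eta_0\to0$. Put $\zeta=m(\eta_0+2p)=o(\sqrt{mp})$. By (9) and (10),
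$$\gamma+\frac{H(\gamma)}{H(0)}\ge(1-o(1))\Big(\tau+\frac{2mp}{\tau+\zeta}\Big)\ge(1-o(1))\big(\sqrt{8mp}-\zeta\big).$$
The error terms are uniform in $\gamma$ and do not depend on the graph. For $\gamma>3\sqrt{mp}$, the left side exceeds $\sqrt{8mp}$ trivially.

Proposition 1(i) gives $\bar P(p,q)\le(1+o(1))/\sqrt{8mp}$. This is the claimed upper bound for $q=1$. For $q<1$, let $\delta\to0$. ∎

### A.5 Proof of Proposition 4: lower bound

For $q=1$, take a cycle with $n=\lceil p^{-2}\rceil$ vertices. Then $H(0)\sim n$ and
$$H(\gamma)\le pn\sum_{j\in\mathbb Z}(1-\gamma)^{|j|+1}\le\frac{2pn}\gamma.$$
Apply Proposition 1(ii) with $\gamma=\sqrt{2p}$.

For $q<1$, fix $\delta>0$ and put
$$m=\Big\lceil\Big(\frac12+3\delta\Big)\frac{\log p}{\log(1-q)}\Big\rceil,\qquad L=\lceil p^{-1/2-\delta}\rceil,\qquad d=\lceil2/\delta\rceil.$$
Arrange $\lceil1/p\rceil+1$ *junctions* in a row. Join consecutive junctions by $d$ internally disjoint paths of $L$ edges, called *strands*. Call this graph the skeleton, and let $E$ be its edge set. Complete each edge of $E$ to a clique on $m+1$ vertices by adding $m-1$ new vertices. The resulting graph has $n\ge(m-1)|E|$ vertices.

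*Without protection.* By a union bound over cuts, the open edges of a given clique fail to connect it with probability at most
$$\sum_{1\le j\le(m+1)/2}(m+1)^j(1-q)^{j(m+1-j)}=O\big(m^2(1-q)^m\big).$$
For small $p$ this is at most $p^{1/2+2\delta}$. Call a strand *intact* if all its cliques are connected by their open edges. This fails with probability at most $2p^\delta$.

With probability at least $1-\lceil1/p\rceil(2p^\delta)^d=1-O(p)$, every two consecutive junctions are joined by an intact strand. So each vertex lies, with probability $1-o(1)$, in a cluster of size at least $L/p$. Hence $H(0)\sim n$.

*With protection.* Take $\gamma=\sqrt{2mp}$ and $x=1-\gamma$, so that $\gamma L\to\infty$. By (1), $H(\gamma)$ is at most $p$ times the expected number of ordered pairs of vertices, not necessarily distinct, that are joined by a path of unprotected vertices.

Suppose such a path joins the cliques of two distinct edges $e,e'\in E$. Then the skeleton has a non-backtracking walk with first edge $e$ and last edge $e'$, whose $j\ge1$ inner vertices are distinct and unprotected.

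Fix $e$ and a direction, and suppose the first junction is the $i$-th vertex met, where $1\le i\le L$. There is one non-backtracking walk for each $j<i$. There are at most $(2d)^k$ when $i+(k-1)L\le j<i+kL$. For small $p$ we have $2dx^L\le1/2$, so the expected number of walks with distinct unprotected inner vertices is at most
$$\frac1\gamma\Big(1+x^i\sum_{k\ge1}(2d)^kx^{(k-1)L}\Big)\le\frac{1+4dx^i}\gamma.$$
Over all directed edges, $i$ is uniform on $\{1,\dots,L\}$, so the average of $x^i$ is at most $1/(\gamma L)=o(1)$. Therefore
$$H(\gamma)\le p(m+1)^2|E|\Big(1+\frac{2+o(1)}\gamma\Big)\le(1+o(1))\frac{2mp}\gamma\,n.$$
Proposition 1(ii) gives $1/P_a\le(1+o(1))\sqrt{8mp}$. Now let $\delta\to0$. ∎

### A.6 Proof of Proposition 5

(i) Use the notation of A.4, and apply the last assertion of Lemma 1 with $m=\Delta$. Separating the deletion of $v$ itself from that of the other vertices of its cluster, we get
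$$-\frac{\partial M_\theta(\tau)}{\partial\tau}=M_\theta(\tau)+\mathbb E\sum_{(v,u)}\big(e^{-\theta|C_u(v)|}-e^{-\theta|C(v)|}\big)\le\Big(1+\frac{A_\Delta}{\sqrt\theta}\Big)M_\theta(\tau).$$
With $\tau=p^{1/3}$ and $\theta=p^{2/3}$, this gives $M_\theta(\tau)\ge e^{-1-A_\Delta}M_\theta(0)$. For small $p$ we have $e^{-\theta}\le1-p$, so $M_\theta(0)\ge H(0)$. By concavity,
$$1-(1-p)^N\ge1-e^{-pN}\ge\frac p\theta\,(1-e^{-\theta N}).$$

Put $\alpha=e^{-1-A_\Delta}p^{1/3}$. Since $H$ is non-increasing, these bounds give $H(\gamma)\ge\alpha H(0)$ for all $\gamma\le1-e^{-\tau}$. Larger $\gamma$ satisfy $\gamma\ge\tau/2\ge\alpha$. Thus (2) holds, and $P_a\le1/\alpha$.

If $q(\Delta-1)>1$, apply (3) with $\xi\in\{0,\Delta-1\}$, so that $\sigma^2=q(\Delta-2)>0$. This LMF model is the local limit of uniform random graphs with degrees in $\{1,\Delta\}$ in the corresponding proportions [11]. For each $p$, the values $\rho(0)$ and $\rho(2\varepsilon)$ converge along these graphs. So (3) also holds on sufficiently large finite graphs.

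(ii) Let $p^N(\gamma)$ and $p^S(\gamma)$ be the loss probabilities without and with protection. By monotonicity, $\rho(\gamma)\le p^N(\gamma)\le\rho(0)$.

Couple the two states of an agent so that protection independently blocks each successful transmission to it with probability $1-q^-/q$. There are at most $\Delta$ such transmissions. Hence
$$p^N-p^S\ge\beta p^N,\qquad\beta=(1-q^-/q)^\Delta.$$

Let $c^*$ be the cost of an equilibrium. Then $c^*\le p^N\ell\le\rho(0)\ell$. If everyone invests, then $c^*=c$. Otherwise $c\ge(p^N-p^S)\ell\ge\beta c^*$. In both cases, a policy with investment rate $\gamma$ costs at least
$$\gamma c+(1-\gamma)\rho(\gamma)\ell\ge\beta c^*\Big(\gamma+(1-\gamma)\frac{\rho(\gamma)}{\rho(0)}\Big)\ge\alpha\beta c^*,$$
with $\alpha$ as in part (i). Hence $P_a\le1/(\alpha\beta)=O(p^{-1/3})$. ∎
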